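# Nonblocking Control of Partially Observed Bi-Fuzzy Discrete Event Systems with Piecewise Linear Degrees Is 3EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bi-fuzzy discrete event system (BFDES), every transition degree and every control decision is a fuzzy number, so a supervisor chooses its actions from an infinite-dimensional space. We study the existence of a nonblocking supervisor that sees a crisp subset of the events and keeps the marked behavior within given bounds. Degrees are normal, convex and upper semicontinuous. We first prove an exact discretization theorem: finitely many degrees whose relative position changes only finitely often are fixed by a lattice endomorphism with finite range. Finite-state supervisors therefore suffice for such degrees, and synthesis is effective for semialgebraic degrees. For rational piecewise linear degrees written in binary, the problem is 3EXPTIME-complete. Hardness needs only a deterministic plant and four triangular fuzzy numbers, whereas deterministic instances with type-1, interval or step-function degrees are solvable in EXPTIME. Without the finiteness condition, the problem is undecidable for a fixed set of six degrees.

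## I. Introduction

A supervisor restricts a discrete event system by disabling events in response to what it has observed [2], [3]. The basic synthesis problem asks for a nonblocking supervisor whose closed-loop behavior meets a specification. Under partial observation there need not be a largest solution, but existence is decidable for crisp finite automata [4], [5].

Lin and Ying [6] introduced fuzzy discrete event systems (FDESs), whose degrees are numbers in $[0,1]$. Control under partial observation was developed for them by Cao and Ying [7] and by Qiu and Liu [8]. Deng and Qiu [1] then replaced the numbers by normal convex fuzzy sets, arguing that early defuzzification discards useful information. For the resulting BFDESs they characterized the languages that are exactly achievable under full observation. They also gave a test for this condition, assuming a finite set of primary memberships.

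Two questions remain after [1]. Can supervisors be synthesized for continuous degrees, such as triangular numbers, when the closed-loop language is not prescribed? And is bi-fuzzy control essentially different from type-1 control?

Evaluating a given BFDES is straightforward. Its degrees generate a finite lattice, and one can work cut by cut, as with $\alpha$-planes [9] or lattice automata [10]. Synthesis is different, because the cuts of a supervisor must be nested in two directions, those of primary and secondary membership. This can force the supervisor far outside the lattice generated by the data. We construct plants whose degrees generate at most 168 elements, while every nonblocking supervisor uses triply exponentially many different fuzzy numbers.

We answer both questions as follows.

1. In Section III, we show that every *tame* finite set of degrees admits an exact finite discretization. Tame means that the relative position of the degrees changes only finitely often. Triangular, trapezoidal, spline and Gaussian degrees all qualify.
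2. In Section IV, we deduce that finite-state supervisors suffice for tame degrees. Synthesis is effective for semialgebraic degrees and takes triply exponential time for rational piecewise linear degrees.
3. In Section V, we prove matching lower bounds with four triangular numbers. Consequently, no polynomial-time translation into type-1, interval or step-function instances preserves solvability.
4. In Appendix A, we show that the problem becomes undecidable when tameness is dropped.

The closest earlier results are the crisp decidability theorems [4], [5], the prefix-closed type-1 range problem of [7], and the solution of fuzzy polynomial equations over chains by Li and Qiu [11]. We borrow the representation of convex normal functions from Harding, Walker and Walker [12]. We also use Higman's lemma [13], the breakpoint construction [14] and rational-base numeration [15]. Section II fixes notation, Section VI concludes, and Appendix B contains two deferred proofs.

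## II. Preliminaries

A *degree* is a normal, convex, upper semicontinuous function $\mu:[0,1]\to[0,1]$. Equivalently, its sets $\{\mu\ge a\}$, $0<a\le1$, are nonempty closed intervals. The degrees form a lattice $\mathbb F$, with order $\sqsubseteq$, under

$$(\mu\sqcup\nu)(w)=\sup_{u\vee v=w}\mu(u)\wedge\nu(v),\qquad (\mu\sqcap\nu)(w)=\sup_{u\wedge v=w}\mu(u)\wedge\nu(v).$$

Its bounds $\mathbf 0$ and $\mathbf 1$ are the crisp numbers 0 and 1. A degree on a finite set of primary memberships is regarded as a step function, by filling each level set to an interval.

**Definition 1.** Let $X=[0,1)\times[0,2)$, ordered componentwise. The *profile* and the *region* of $\mu$ are

$$t_\mu(u)=\sup_{v>u}\mu(v)+1-\max_{v\le u}\mu(v),\qquad [\mu]=\{(u,\theta)\in X:\theta<t_\mu(u)\}.$$

Apart from jumps, $t_\mu$ equals $2-\mu$ to the left of a peak of $\mu$ and equals $\mu$ to its right. The region of a crisp number is bounded by a vertical line. The region of a symmetric triangular number with support $[l,r]$ is bounded by the line from $(l,2)$ to $(r,0)$.

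The following is a form of the straightening construction of [12].

**Proposition 1.** The map $\mu\mapsto[\mu]$ is an isomorphism from $\mathbb F$ onto the lattice of open down-sets of $X$. Finite meets become intersections, and arbitrary joins become unions.

*Proof:* See Appendix B. ∎

From now on we identify a degree with its region.

A *bi-fuzzy automaton* $G$ over a finite event set $\Sigma$ has an initial vector $x_0$, a matrix $G_\sigma$ for each event, and a final vector $x_m$, all over $\mathbb F$. Let $\odot$ be the matrix product formed with $\sqcup$ and $\sqcap$. As in [1],

$$L_{G,m}(\sigma_1\cdots\sigma_k)=x_0\odot G_{\sigma_1}\odot\cdots\odot G_{\sigma_k}\odot x_m^T .$$

The generated language $L_G$ is defined likewise, with $[\mathbf 1,\dots,\mathbf 1]$ in place of $x_m$. Both languages have value $\mathbf 1$ at the empty string $\epsilon$. We call $G$ *deterministic* if $x_0$ and each matrix row have at most one nonzero entry.

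Let $\Sigma_{uc}:\Sigma\to\mathbb F$ give the degrees of uncontrollability. As in [7], let $\Sigma_o\subseteq\Sigma$ be the set of observable events, and let $o(s)$ be the string $s$ with all other events erased. A *supervisor* is any map $S:\Sigma_o^*\to\mathbb F^\Sigma$. It is *finite-state* if $S(z)$ is determined by the state that some crisp deterministic finite automaton reaches on $z$. It is *admissible* if

$$\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma)\sqsubseteq S(o(s))(\sigma)\quad\text{for all }s,\sigma .$$

The closed loop is given by $L_{S/G}(\epsilon)=\mathbf 1$ and

$$L_{S/G}(s\sigma)=L_{S/G}(s)\sqcap L_G(s\sigma)\sqcap S(o(s))(\sigma),\qquad L_{S/G,m}(s)=L_{S/G}(s)\sqcap L_{G,m}(s).$$

The supervisor is *nonblocking* if $L_{S/G}(s)=\bigsqcup_{s'}L_{S/G,m}(ss')$ for all $s$.

**Definition 2.** An instance of *range control* consists of bi-fuzzy automata $G,A,K$, together with $\Sigma_{uc}$ and $\Sigma_o$. A *solution* is an admissible nonblocking supervisor with

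$$L_{A,m}(s)\sqsubseteq L_{S/G,m}(s)\sqsubseteq L_{K,m}(s)\quad\text{for all }s.$$

The choice $A=K$, $\Sigma_o=\Sigma$ gives the nonblocking problem of [1]. Trivial choices of $A$ and $K$ ask only for an admissible nonblocking supervisor.

*Piecewise linear* degrees have finitely many pieces, may have jumps, and are given by rational numbers in binary. *Step* degrees are those with constant pieces. *Semialgebraic* degrees are given by formulas over the ordered field of reals with rational coefficients. These restrictions concern only the instance. A solution may use any degrees.

## III. Exact Discretization of Bi-Fuzzy Degrees

**Definition 3.** Let $D\subset\mathbb F$ be finite, and let $\mathcal T$ consist of the profiles of its members and the constants 0 and 2. The set $D$ is *tame* if there are *cut points* $0=c_0<\dots<c_h=1$ such that, on each *strip* $I_i=(c_{i-1},c_i)$, any $f,g\in\mathcal T$ satisfy one of $f<g$, $f=g$, $f>g$ throughout.

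Every finite set of semialgebraic degrees is tame. So is every finite set of degrees made of finitely many pieces that are analytic on closed intervals.

**Definition 4.** A *resolution* of $D$ is a monotone map $\pi:X\to X$ with finite range such that, for every $p\in X$:

1. $p\in\mu\iff\pi(p)\in\mu$, for all $\mu\in D$;
2. $\pi(p+(\varepsilon,\varepsilon))=\pi(p)$ for all small $\varepsilon>0$.

Its *size* is the cardinality of its range.

For step degrees, one can round both coordinates down to the grid formed by 0 and the breakpoints and values of the profiles. This gives a resolution of polynomial size. Rounding to a grid fails for a slanted boundary, since it moves some points across the boundary.

**Theorem 1.** Every tame set $D$ has a resolution. If $D$ is piecewise linear with description length $n$, it has a resolution of size at most $2^{2^{\mathrm{poly}(n)}}$.

We first solve a one-dimensional problem. Let $C$ be the union of the strips. A *link* is a tuple $a=(I,f,I',g)$, where $f,g\in\mathcal T$ and the strips $I,I'$ meet one of two conditions: $I$ lies to the left of $I'$, or $I=I'$ and $f<g$ on $I$. A pair $(u,u')\in I\times I'$ *satisfies* $a$ if $f(u)<g(u')$. Let $\kappa$ be the number of links.

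For an initial segment $U$ and a final segment $V$ of $C$, put

$$\Phi_a(U)=U\cup{\downarrow}\{u':(u,u')\text{ satisfies }a\text{ for some }u\in U\},$$
$$\Psi_a(V)=V\cup{\uparrow}\{u:(u,u')\text{ satisfies }a\text{ for some }u'\in V\}.$$

The arrows denote downward and upward closure in $C$. Both operators are monotone, and each value contains its argument. Moreover,

$$\Phi_a(U)\cap V\ne\emptyset\iff U\cap\Psi_a(V)\neq\emptyset. \tag{1}$$

Indeed, each side says that $U$ meets $V$ or that some pair in $U\times V$ satisfies $a$.

For a word $w=a_1\cdots a_k$ of links, let $\Phi_w=\Phi_{a_k}\circ\cdots\circ\Phi_{a_1}$ and $\Psi_w=\Psi_{a_1}\circ\cdots\circ\Psi_{a_k}$. For $0\le i,j\le h$, put

$$U_i=C\cap[0,c_i),\qquad V_j=C\setminus U_j,\qquad \mathcal W_{ij}=\{w:\Phi_w(U_i)\cap V_j\ne\emptyset\}.$$

Each $\mathcal W_{ij}$ is closed under inserting letters. By Higman's lemma [13], a set of words over a finite alphabet has only finitely many minimal members in the scattered subword order. Let $\ell$ be the greatest length of a minimal member of any $\mathcal W_{ij}$.

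**Lemma 1.** There is a monotone map $r:C\to C$ with at most $(h+1)(\kappa+1)^\ell$ values that maps each strip into itself and has the following property: if $(u,u')$ satisfies a link, then so does $(r(u),r(u'))$.

*Proof:* Let $\mathcal U$ be the family of all sets $\Phi_w(U_i)$, and let $\mathcal V$ be the family of all sets $\Psi_w(V_j)$. For an initial segment $U$, define

$$\operatorname{cl}U=C\setminus\bigcup\{V\in\mathcal V:V\cap U=\emptyset\}.$$

This is a closure operator on initial segments, and each $U_i$ is closed. If $V\in\mathcal V$ misses $\Phi_a(U)$, then $\Psi_a(V)\in\mathcal V$ misses $U$ by (1), and so it misses $\operatorname{cl}U$. Applying (1) again gives

$$\Phi_a(\operatorname{cl}U)\subseteq\operatorname{cl}\Phi_a(U). \tag{2}$$

Call a member of $\mathcal U$ *short* if it has the form $\Phi_w(U_i)$ with $|w|\le\ell$. We claim that every $U=\Phi_w(U_i)$ contains a short member with the same closure. Let $U'$ be the largest of the segments $\Phi_{w'}(U_i)$, where $w'$ is a subword of $w$ of length at most $\ell$. Then $U'\subseteq U$.

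Suppose that $U$ meets $V=\Psi_v(V_j)$. Then $wv\in\mathcal W_{ij}$, so $\mathcal W_{ij}$ contains a word $w'v'$ of length at most $\ell$, where $w'$ and $v'$ are subwords of $w$ and $v$. By (1), $\Phi_{w'}(U_i)\subseteq U'$ meets $\Psi_{v'}(V_j)\subseteq V$. Thus $U$ and $U'$ meet the same members of $\mathcal V$, which proves the claim.

The closures of the members of $\mathcal U$ therefore form a finite chain

$$\emptyset=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_R=C,\qquad R\le(h+1)(\kappa+1)^\ell .$$

By the claim, there is a least $T_k\in\mathcal U$ with closure $W_k$. The sets $T_k$ increase with $k$, and $T_k\not\subseteq W_{k-1}$.

Choose points $z_k\in T_k\setminus W_{k-1}$ in the order $k=R,\dots,1$, so that for all links $a$ and all $k'>k$,

$$z_{k'}\in\Phi_a(T_k)\ \Longrightarrow\ z_{k'}\in\Phi_a({\downarrow}z_k). \tag{3}$$

This is possible because there are finitely many requirements, and $\Phi_a(T_k)$ is the increasing union of the sets $\Phi_a({\downarrow}z)$ for $z\in T_k$.

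Let $r$ take the value $z_k$ on $W_k\setminus W_{k-1}$. It is monotone, and it preserves strips because each $U_i$ occurs in the chain. Suppose that $(u,u')$ satisfies $a=(I,f,I',g)$, with $r(u)=z_k$ and $r(u')=z_{k'}$.

If $k'\le k$, then $I=I'$. Since profiles are nonincreasing, $f(z_k)\le f(z_{k'})<g(z_{k'})$.

If $k'>k$, then (2) gives $u'\in\Phi_a(W_k)\subseteq\operatorname{cl}\Phi_a(T_k)$. Hence $\Phi_a(T_k)\in\mathcal U$ has closure $W_{k''}$ for some $k''\ge k'$, and

$$z_{k'}\in T_{k'}\subseteq T_{k''}\subseteq\Phi_a(T_k).$$

By (3) and $z_{k'}>z_k$, some pair $(v,v')$ with $v\le z_k$ and $v'\ge z_{k'}$ satisfies $a$. Therefore $f(z_k)\le f(v)<g(v')\le g(z_{k'})$. ∎

Higman's lemma gives no bound on $\ell$. For linear pieces, an arithmetic argument does.

**Lemma 2.** If $D$ is piecewise linear with description length $n$, the cut points can be chosen so that $h,\kappa\le\mathrm{poly}(n)$ and $\ell\le2^{\mathrm{poly}(n)}$.

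*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* Let $X'=C\times[0,2)$. For $p=(u_p,\theta_p)\in X'$, let $I_p$ be the strip containing $u_p$. Let $f_p<g_p$ be the members of $\mathcal T$ that are consecutive on $I_p$ and satisfy $f_p(u_p)\le\theta_p<g_p(u_p)$. The *cell* of $p$ is

$$\{(u,\theta):u\in I_p,\ f_p(u)\le\theta<g_p(u)\}.$$

Each member of $D$ either contains this cell or is disjoint from it.

Let $p\le q$ in $X'$. Then

$$f_p(u_q)\le f_p(u_p)\le\theta_p\le\theta_q<g_q(u_q).$$

By tameness, $(I_p,f_p,I_q,g_q)$ is a link, and $(u_p,u_q)$ satisfies it. Lemma 1 gives $f_p(r(u_p))<g_q(r(u_q))$. Define

$$\rho(q)=\Big(r(u_q),\ \max_{p\in X',\,p\le q}f_p(r(u_p))\Big).$$

This map is monotone and has at most $R^2|\mathcal T|$ values, where $R$ is the number of values of $r$. Its second coordinate is at least $f_q(r(u_q))$ and less than $g_q(r(u_q))$. So $\rho(q)$ lies in the cell of $q$.

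For any $p\in X$, the point $p+(\varepsilon,\varepsilon)$ lies in $X'$ for all small $\varepsilon>0$. Its image under $\rho$ is eventually constant as $\varepsilon\downarrow0$. Call this constant $\pi(p)$. Then $\pi$ is monotone and satisfies condition 2 of Definition 4. Condition 1 holds because an open down-set contains $p$ exactly when it contains $p+(\varepsilon,\varepsilon)$ for all small $\varepsilon$. The size bound follows from Lemmas 1 and 2. ∎

**Remark 1.** The map $\mu\mapsto\pi^{-1}(\mu)$ is an endomorphism of $\mathbb F$ with finite range. It fixes $\mathbf 0$, $\mathbf 1$ and every member of $D$, and it preserves finite meets and arbitrary joins. Hence every solvable system of equations in these operations, with coefficients in a tame set $D$, has a solution in one finite lattice that depends only on $D$. This is a type-2 counterpart of the result for chains in [11].

## IV. Supervisor Synthesis for Bi-Fuzzy DESs

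### A. Reduction to Finitely Many Nested Crisp Supervisors

The *cut* of a degree $\mu$ at $p\in X$ is 1 if $p\in\mu$ and 0 otherwise. Cutting every degree turns an instance $\mathcal I$ into a crisp instance $\mathcal I_p$. It also turns a supervisor $S$ into a crisp supervisor $S_p:\Sigma_o^*\to2^\Sigma$.

By Proposition 1, cuts preserve finite meets and arbitrary joins. Thus $S$ solves $\mathcal I$ if and only if $S_p$ solves $\mathcal I_p$ for every $p$. Call a family of crisp supervisors *nested* if $p\le q$ implies $S_q(z)\subseteq S_p(z)$ for all $z$.

**Proposition 2.** Let $\pi$ be a resolution, with range $P$, of the degrees occurring in $\mathcal I$. Then $\mathcal I$ is solvable if and only if there is a nested family $(T_p)_{p\in P}$ in which each $T_p$ solves $\mathcal I_p$. In that case a solution is

$$S(z)(\sigma)=\{p\in X:\sigma\in T_{\pi(p)}(z)\}. \tag{4}$$

*Proof:* The cuts of a solution form a nested family. Conversely, the set in (4) is a down-set because $\pi$ is monotone and the family is nested. It is open by condition 2 of Definition 4, so it is a degree. Finally, $S_p=T_{\pi(p)}$, and $\mathcal I_p=\mathcal I_{\pi(p)}$ by condition 1. ∎

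### B. An Algorithm for Finding the Nested Family

For each $p\in P$, apply the subset construction to the cuts of $G,A,K$ and take the product, with a separate initial state for $\epsilon$. This gives a complete deterministic automaton. Call a state *possible*, *marked*, *required* or *legal* if the strings reaching it belong to the cut of $L_G$, $L_{G,m}$, $L_{A,m}$ or $L_{K,m}$, respectively. Let $Y$ be the disjoint union of these state sets over $p\in P$.

**Proposition 3.** The existence of a nested family of solutions can be decided in time $2^{\mathrm{poly}(|Y|,|\Sigma|)}$. If one exists, a finite-state one can be constructed in that time.

*Proof:* We use a Büchi game with the breakpoint construction of [14]. Assume $\Sigma_o\ne\emptyset$, adding an event with zero matrices if necessary.

Attach a flag, *live* or *dead*, to each state. A *decision* is a nested tuple $c=(c_p)_{p\in P}$ of event sets. Under $c$, an event $\sigma$ moves a flagged state of component $p$ to its $\sigma$-successor. The successor is live exactly when the old state is live, $\sigma\in c_p$, and the successor is possible.

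For a set $B$ of flagged states, let $B^c$ be its closure under unobservable events. The decision is *safe* at $B$ if every member of $B^c$, say in component $p$, meets three conditions:

- each event that is uncontrollable at $p$ and leads from it to a possible state belongs to $c_p$;
- if it is required, then it is live and marked;
- if it is live and marked, then it is legal.

An *exit* of a live state is a string that keeps it live under $c$ and has one of two forms. Either it is a possibly empty unobservable string ending in a marked state, or it is an unobservable string followed by one observable event. Only its form, its observable event and its end state matter.

A position is a pair $(B,O)$, where $O$ is a set of live members of $B$. Initially $B$ consists of the initial states, all live, and $O=\emptyset$. The first player chooses a safe decision $c$ and an exit for each live member of $B^c$. The second player then chooses $\sigma\in\Sigma_o$.

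The new $B$ is the set of $\sigma$-successors of $B^c$. The new $O$ consists of the end states of the chosen exits that start in $O$ and end with $\sigma$. If $O$ was empty, exits starting anywhere in $B^c$ are used instead. The first player wins if she can always move and $O$ is empty infinitely often.

A winning strategy defines a nested family, and safety expresses exactly admissibility and the two bounds. To see that the family is nonblocking, start from a closed-loop string and follow the chosen exits. If this never reaches a marked state, it determines an infinite play. At the next position with $O=\emptyset$, the state being followed enters $O$, and $O$ stays nonempty forever. This contradicts winning.

Conversely, suppose that a nested family of solutions is given, and play its decisions. For each live state, take a shortest closed-loop continuation to a marked state. Choose as exit its prefix up to the first observable event, or all of it if there is no such event. While $O$ is nonempty, the greatest remaining distance of its members strictly decreases. So $O$ is empty infinitely often.

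The game has size $2^{\mathrm{poly}(|Y|,|\Sigma|)}$. Büchi games are solvable in polynomial time and have positional winning strategies [16]. ∎

### C. The Synthesis Theorem

**Theorem 2.** The following hold for range control.

1. Every solvable instance whose degrees form a tame set has a finite-state solution.
2. For semialgebraic degrees, solvability is decidable, and a finite-state solution can be computed when one exists.
3. For piecewise linear degrees, this takes triply exponential time, and the solution has piecewise linear values.
4. For step degrees, including rational type-1 and interval degrees, the problem is in 2EXPTIME. It is in EXPTIME if $G,A,K$ are deterministic.

*Proof:* Item 1 follows from Theorem 1 and Propositions 2 and 3.

For item 2, suitable cut points can be computed. For fixed $R$, the existence of a monotone step function with $R$ values that preserves strips and links is a first-order statement about the reals. It is therefore decidable [17]. Try $R=1,2,\dots$ in turn. By Lemma 1 the search stops, and it yields a map $r$ with algebraic parameters. The maps $\rho$ and $\pi$ and the regions (4) are then computable semialgebraic objects.

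For item 3, the search stops at some $R\le2^{2^{\mathrm{poly}(n)}}$, where $n$ is the input length. For a given $R$, try all ways of declaring the ends of the steps open or closed. For each link and each pair of steps, the preservation condition is a linear formula with a bounded number of variables. Eliminating its quantifiers leaves, in total, a Boolean combination of $\mathrm{poly}(R,n)$ linear inequalities in the endpoints and values of the steps.

Trying all truth assignments and using linear programming finds a rational $r$ in time $2^{\mathrm{poly}(R,n)}$. The fibers of $\rho$ are Boolean combinations of $\mathrm{poly}(R,n)$ rational half-planes. Hence $\pi$ and the regions (4) are computable within the same bound, and these regions are polygonal. Since $|Y|\le|P|(2^n+1)$, Proposition 3 also takes triply exponential time.

For item 4, use the grid resolution. Then $|P|$ is polynomial and $|Y|$ is exponential. For deterministic automata, $|Y|$ is polynomial. ∎

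## V. BFDESs vs. FDESs: A Matching Lower Bound

We now show that four triangular numbers can force a supervisor to store doubly exponentially many bits in the shape of a single enabling degree.

### A. Register Games

A *register game* has a finite directed multigraph with an initial vertex, and finitely many registers that hold degrees. Each vertex belongs to Controller or to Opponent, and every Opponent vertex has an outgoing edge. Each edge carries finitely many *clauses*

$$\mu\sqcap R_1\sqcap\dots\sqcap R_j\sqcap R_{j+1}^+\sqcap\dots\sqcap R_k^+\ \sqsubseteq\ \nu\sqcup T_1^+\sqcup\dots\sqcup T_l^+ . \tag{5}$$

Here $\mu,\nu$ are constants, the other letters are registers, and $+$ marks contents after the move.

Controller chooses the initial contents. In each round, the owner of the current vertex chooses an edge, and Controller chooses new contents that satisfy its clauses. Controller wins if the play continues forever.

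**Lemma 3.** From a register game one can construct, in polynomial time, a deterministic plant with crisp $\Sigma_{uc}$ and a set $\Sigma_o$, such that Controller has a winning strategy if and only if there is an admissible nonblocking supervisor. The entries of the plant are $\mathbf 0$, $\mathbf 1$ and the constants of the game. Each register is an event, and every such supervisor gives a winning strategy in which register contents are the enabling degrees of these events.

*Proof:* Edges are the observable events. An edge is controllable exactly when its source belongs to Controller. Registers are unobservable controllable events. There are also unobservable uncontrollable events: one event $\tau$, and one event $\chi$ for each occurrence of a clause on an edge. Transition degrees and final degrees below are $\mathbf 1$ unless stated otherwise.

For each vertex $v$, create states $v$ and $v^\circ$, where $v^\circ$ has final degree $\mathbf 0$. The initial vertex is the initial state, with degree $\mathbf 1$. Add a transition $v\xrightarrow{\tau}v^\circ$, and add $v^\circ\xrightarrow{d}v'$ for each edge $d$ from $v$ to $v'$.

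For each clause (5) on $d$, attach to $v$ a fresh path labeled

$$\chi\,R_1\cdots R_j\,d\,R_{j+1}\cdots R_k .$$

Its first transition has degree $\mu$, and its last state has final degree $\nu$. From the last state, each $T_i$ leads to a sink.

Let $S$ be admissible and nonblocking. After the edge sequence $z$, give register $R$ the content $S(z)(R)$. Suppose that all edges of $z$ were enabled with degree $\mathbf 1$. At an Opponent vertex, admissibility gives degree $\mathbf 1$ to every outgoing edge.

At a Controller vertex $v$, nonblocking at $v^\circ$ gives $\bigsqcup_dS(z)(d)=\mathbf 1$, where $d$ ranges over the outgoing edges. Since $X$ is directed, it is not a finite union of proper down-sets. Hence some outgoing edge has degree $\mathbf 1$, and Controller chooses it.

Now consider a clause on the chosen edge. Admissibility gives $\mu\sqsubseteq S(z)(\chi)$. The closed-loop degree at the end of the clause's path is therefore the left side of (5). The join of the marked degrees of its continuations is at most the right side. So nonblocking implies the clause, and the strategy wins.

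Conversely, take a winning strategy. Always enable uncontrollable events with degree $\mathbf 1$. On histories that follow the strategy, enable each register with its content and Controller's chosen edge with $\mathbf 1$. Give all other controllable events degree $\mathbf 0$.

Every string of nonzero closed-loop degree then follows the strategy. It ends at a state of final degree $\mathbf 1$, at some $v^\circ$, or at the end of a clause path. In the second case a fully enabled edge leads to final degree $\mathbf 1$. In the third case (5) and distributivity give the nonblocking equation. ∎

### B. A Memory Made from Four Triangular Numbers

Use the coordinates $x=2u-\frac12$ and $y=\theta/2$. Then $X$ contains the open unit square. Write $\langle x<\xi\rangle$ for the degree whose region is defined by that inequality, and similarly for other inequalities. For $m\ge1$, put

$$q=2^m,\qquad\lambda=1+1/q,\qquad e=1/(32q^2),$$

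$$\alpha=\langle x+y<1\rangle,\quad\beta=\langle x+y<1+e\rangle,\quad\gamma_1=\langle x/\lambda+y<1\rangle,\quad\gamma_2=\langle x+y/\lambda<1\rangle. \tag{6}$$

These are the symmetric triangular numbers with supports

$$\big[\tfrac14,\tfrac34\big],\quad\big[\tfrac14+\tfrac e2,\tfrac34+\tfrac e2\big],\quad\big[\tfrac14,\tfrac34+\tfrac1{2q}\big],\quad\big[\tfrac14+\tfrac1{2(q+1)},\tfrac34\big].$$

They are described by $O(m)$ bits. For $0<x<1$, let $p(x)=(x,1-x)$. This point does not belong to $\alpha$.

An *instruction* is a set of clauses on an edge. For every register $R$ that does not occur in it as $R^+$, we tacitly add the clause $R\sqsubseteq R^+$. Each register will have an *intended* content and a *guaranteed* subset. We check that the intended contents satisfy the clauses, and that the guaranteed subsets are present in every play.

A *left register* $U$ with *value* $\xi\in(0,1)$ has intended content $\langle x<\xi\rangle$ and guaranteed subset $\{p(x):0<x<\xi\}$. The value is determined by the instructions executed, beginning with a reset. The register $W$ is auxiliary.

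| Instruction | Clauses | New value |
|---|---|---|
| reset | $\beta\sqsubseteq\gamma_1\sqcup U^+$ | $(q+1)e$ |
| shift | $U\sqcap W^+\sqsubseteq\alpha,\quad\beta\sqsubseteq W^+\sqcup U^+$ | $\xi+e$ |
| scale | $U\sqcap W^+\sqsubseteq\alpha,\quad\gamma_1\sqsubseteq W^+\sqcup U^+$ | $\lambda\xi$ |

*Right registers* are defined by exchanging the coordinates and replacing $\gamma_1$ by $\gamma_2$. Their intended content is $\langle y<\xi\rangle$, and their guaranteed subset is $\{p(x):1-\xi<x<1\}$.

**Lemma 4.** As long as values stay below 1, these instructions are satisfied by the intended contents and preserve the guarantees.

*Proof:* We treat left registers. The argument for right registers is symmetric.

A point of $\beta\setminus\gamma_1$ satisfies $x(1-1/\lambda)<e$, that is, $x<(q+1)e$. So the intended content satisfies reset. If $0<x<(q+1)e$, the point $(x,1-x/\lambda)$ lies in $\beta\setminus\gamma_1$ and above $p(x)$. So reset forces $p(x)\in U^+$.

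For shift and scale, the intended auxiliary content is $W^+=\langle y<1-\xi\rangle$. The first clause then holds. A point of $\beta$ outside $W^+$ has $x<\xi+e$, and a point of $\gamma_1$ outside $W^+$ has $x<\lambda\xi$. This gives the second clause.

In an arbitrary play, let $x'$ be positive and less than the new value. Choose $x\in(0,\xi)$ with $x\le x'<x+e$ for shift, or with $x\le x'<\lambda x$ for scale. Since $p(x)\in U\setminus\alpha$, we have $p(x)\notin W^+$. The point $(x',1-x)$ lies above $p(x)$, so it too is outside $W^+$. It belongs to $\beta$ or $\gamma_1$, respectively, and hence to $U^+$. It also lies above $p(x')$, so $p(x')\in U^+$. ∎

Shifts and scales together reach an extremely fine grid. The proof is an expansion in the rational base $(q+1)/q$, in the manner of [15].

**Lemma 5.** Every $\xi\in[\frac14,\frac34]\cap eq^{-q}\mathbb Z$ is the value produced by a reset followed by shifts and scales. The sequence can be generated from $\xi$ with $O(q\log q)$ bits of work space.

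*Proof:* Put $z_q=\xi/e\ge8q^2$. Given $z_k\in q^{-k}\mathbb Z$, choose $d_k\in\{0,\dots,q\}$ such that $q+1$ divides $q^k(z_k-d_k)$. This is possible because $q$ is invertible modulo $q+1$. Then $z_{k-1}=(z_k-d_k)/\lambda$ belongs to $q^{-(k-1)}\mathbb Z$. Since $\lambda^q<3$, the integer $z_0$ satisfies

$$z_0\ge\lambda^{-q}z_q-q^2\ge q+1 .$$

Perform a reset and $z_0-q-1$ shifts. Then, for $k=1,\dots,q$, perform one scale and $d_k$ shifts. The values increase to $\xi$. The digits and the current integer $q^kz_k$ occupy $O(q\log q)$ bits. ∎

A *bank* with $N$ cells and spacing $\delta$, where $N\delta\le\frac12$, has registers $M_0,M_1$, left registers $U,U'$, and right registers $V,V'$. Put $x_i=\frac14+i\delta$ and, for $1\le i\le N$,

$$Z_i=\{p(x):x_{i-1}<x<x_i\},\qquad B_i=\langle x<x_i\rangle\sqcap\langle y<1-x_{i-1}\rangle .$$

The intended content of $M_b$ is the join of the $B_i$ over the cells that hold the bit $b$. Its guaranteed subset is the union of the corresponding $Z_i$. Initially no cell holds a bit.

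To access cell $i$, first give $U,U',V,V'$ the values $x_i,\ x_{i-1},\ 1-x_{i-1},\ 1-x_i$. Then use one of these instructions.

- **read $b$:** $\ M_{1-b}\sqcap U\sqcap V\sqsubseteq\alpha$.
- **write $b$:** $\ U\sqcap V\sqsubseteq M_b^+$, together with $M_c\sqcap U'\sqsubseteq\alpha\sqcup M_c^+$ and $M_c\sqcap V'\sqsubseteq\alpha\sqcup M_c^+$ for $c=0,1$.

**Lemma 6.** The intended contents satisfy every write and every truthful read. In every play, writes preserve the guarantees, and read $b$ is impossible at a cell that holds $1-b$.

*Proof:* With the intended contents, $U\sqcap V=B_i$. The meet of $B_i$ with $U'$, with $V'$, or with any other $B_j$ lies in $\alpha$, as one sees by adding the bounds on $x$ and $y$. This proves the first assertion.

In any play, $U\sqcap V$ contains $Z_i$. Also, $U'$ contains $Z_j$ for $j<i$, and $V'$ contains $Z_j$ for $j>i$. Each $Z_j$ is nonempty and disjoint from $\alpha$. So a write puts $Z_i$ into $M_b^+$ and keeps every other $Z_j$ where it was. If cell $i$ holds $1-b$, then $Z_i$ violates the clause of read $b$. ∎

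### C. Hardness and the Size of Supervisors

**Theorem 3.** Range control with piecewise linear degrees is 3EXPTIME-complete. Hardness holds already for the existence of an admissible nonblocking supervisor, when the plant is deterministic, $\Sigma_{uc}$ is crisp, and the only degrees besides $\mathbf 0,\mathbf 1$ are four symmetric triangular numbers given in the input.

*Proof:* Membership is Theorem 2. By [18], each language in 3EXPTIME is accepted by an alternating Turing machine with at most $2^{2^m}$ bits of tape, where $m$ is polynomial in the input length. We may assume that every computation halts and that $m$ is large. We simulate the machine by a register game with three levels of storage, each with its own registers.

*Level 0* consists of polynomially many bits. Each bit has two registers $N_0,N_1$. Writing $b$ uses the clauses $\mathbf 1\sqsubseteq N_b^+$ and $\mathbf 0\sqsubseteq N_{1-b}^+$. Reading $b$ uses $N_{1-b}\sqsubseteq\mathbf 0$. The intended contents are $N_b=\mathbf 1$ and $N_{1-b}=\mathbf 0$, and the assertions of Lemma 6 clearly hold. A vertex of the game records a program state and a head position on these bits. Thus a graph of polynomial size can run any fixed polynomial-space program that issues the instructions above.

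*Level 1* is a bank with $16q^2$ cells and spacing $e$. Its addresses have $O(m)$ bits. Each value needed for an access is a multiple of $e$ in $[\frac14,\frac34]$, so it is reached by a reset and a counted number of shifts. Level 0 holds the address and the counter.

*Level 2* is a bank with $q^q\ge2^{2^m}$ cells and spacing $eq^{-q}$. Its addresses, and the computation of Lemma 5, need $O(q\log q)$ bits. For large $m$ these fit into level 1.

The program clears each level before using it. It then writes the input and simulates the machine, with level 2 as the tape. At every level, a read is a Controller vertex with two edges, read 0 and read 1. Existential choices of the machine belong to Controller, and universal choices belong to Opponent. Acceptance leads to a loop. Rejection leads to a Controller vertex with no outgoing edge.

If the machine accepts, Controller wins by using the intended contents, truthful reads and an accepting strategy. Conversely, by Lemmas 4 and 6, every infinite play has only truthful reads. It therefore follows a computation of the machine that ends in acceptance. So a winning strategy gives an accepting computation tree.

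The game is constructed in polynomial time, and its constants are $\mathbf 0$, $\mathbf 1$ and the degrees (6). Lemma 3 completes the reduction. ∎

**Corollary 1.** For all large $m$, there is a deterministic plant of size $\mathrm{poly}(m)$, over $\mathbf 0,\mathbf 1$ and the degrees (6), for which admissible nonblocking supervisors exist and each of them uses at least $2^{2^{2^m}}$ different degrees. Moreover, every resolution of the degrees (6) has size at least $2^{2^m}$.

*Proof:* Let Opponent choose a bit for each of the $q^q$ cells of level 2, and write these bits. Then read all the cells and accept. Controller wins this game.

In any winning strategy, consider the content of the level-2 register $M_1$ just after the last write to that level. If cell $i$ holds 1, this content contains $Z_i$. If the cell holds 0, Controller must later execute read 0 there. Since $M_1$ can only grow in the meantime, the content is disjoint from $Z_i$. Thus $M_1$ takes at least $2^{q^q}$ values, and Lemma 3 gives the first claim.

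By (4), a resolution with range $P$ yields a solution with at most $2^{|P|}$ different degrees. Hence $|P|\ge q^q$. ∎

**Remark 2.** The time hierarchy theorem gives 2EXPTIME $\ne$ 3EXPTIME. By Theorems 2 and 3, no polynomial-time procedure can therefore turn triangular instances into type-1, interval or step instances while preserving solvability, even if it may redesign the automata. This gives a precise worst-case form to the view of [1] that early defuzzification loses information relevant to control.

## VI. Conclusions

For tame degrees, nonblocking range control of partially observed BFDESs reduces exactly to a finite problem. The reduction is effective for semialgebraic degrees. For piecewise linear degrees, a doubly exponential resolution suffices and can be necessary, and the control problem is 3EXPTIME-complete. Appendix A shows that decidability fails without tameness.

These results concern the meet–join model of [1] with a crisp set of observable events. The lower bounds use unobservable events and do not address full observation. The synthesized supervisor meets the given bounds, but it is not claimed to be maximally permissive.

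## Appendix A. Undecidability without Tameness

Keep the coordinates, $\alpha$ and $p(x)$ from Section V. In this appendix, put $x_i=\frac12(\frac23)^i$ for $i\ge-1$, and $\gamma=\langle\frac23x+y<1\rangle$. For $i\ge0$ and $c\in\{0,1,2\}$, put

$$Z_i=\{p(x):x_{i+1}<x<x_i\},\qquad B_i=\langle x<x_i\rangle\sqcap\langle y<1-x_{i+1}\rangle,\qquad E_c=\bigsqcup_{i\equiv c\ (\mathrm{mod}\ 3)}B_i .$$

The profile of each $E_c$ is a staircase that crosses the profile of $\alpha$ infinitely often.

**Theorem 4.** The existence of an admissible nonblocking supervisor under partial observation is undecidable for deterministic plants with crisp $\Sigma_{uc}$ whose degrees are $\mathbf 0$, $\mathbf 1$ and the six fixed degrees $\alpha,\gamma,B_0,E_0,E_1,E_2$.

*Proof:* We simulate a deterministic two-counter machine started with zero counters. A counter with value $i$ is a register $H$ with intended content $B_i$ and guaranteed subset $Z_i$. The vertex records $i\bmod3$. The clause $B_0\sqsubseteq H^+$ initializes the counter.

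At a zero test, Controller chooses between the clause $H\sqsubseteq B_0$, which claims zero, and the clause $B_0\sqcap H\sqsubseteq\alpha$, which claims nonzero. The intended content satisfies the true claim, and $Z_i$ violates the false one.

To change the counter to $i'=i\pm1\ge0$, let $c=i'\bmod3$ and use auxiliary registers $W,F$ with the clauses

$$H\sqcap W^+\sqsubseteq\alpha,\qquad\gamma\sqsubseteq W^+\sqcup F^+,\qquad E_c\sqcap F^+\sqsubseteq\alpha\sqcup H^+ .$$

The intended auxiliary contents are

$$W^+=\langle x<x_{i+1}\rangle\sqcup\langle y<1-x_i\rangle,\qquad F^+=\langle x<x_{i-1}\rangle\sqcap\langle y<1-x_{i+2}\rangle .$$

The first clause holds by adding the bounds on $x$ and $y$. A point of $\gamma$ with $x\ge x_{i+1}$ and $y\ge1-x_i$ lies in $F^+$, which gives the second. For the third, $F^+\sqcap B_j\sqsubseteq\alpha$ whenever $|j-i|\ge2$, and $i'$ is the only remaining index with residue $c$.

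In an arbitrary play, let $p(x')\in Z_{i'}$. Choose $p(x)\in Z_i$ with $\max(x,x')<\frac32\min(x,x')$. The point $(\max(x,x'),\,1-\min(x,x'))$ lies in $\gamma$ and above both $p(x)$ and $p(x')$. The first clause excludes it from $W^+$, so the second puts it in $F^+$. Thus $p(x')\in(E_c\sqcap F^+)\setminus\alpha$, and the third clause gives $p(x')\in H^+$.

Make the halting state a Controller vertex with no outgoing edge. Controller wins exactly when the machine runs forever, which is undecidable [19]. Now apply Lemma 3. ∎

## Appendix B. Proofs

### 1. Proof of Proposition 1

Put $\Pi_\mu(u)=\sup_{v>u}\mu(v)$ and $N_\mu(u)=1-\max_{v\le u}\mu(v)$. By normality, $\sqcup$ acts on both functions as pointwise maximum, and $\sqcap$ acts as pointwise minimum. Also, $N_\mu(u)>0$ implies $\Pi_\mu(u)=1$. Hence $\Pi_\mu=\min(t_\mu,1)$ and $N_\mu=\max(t_\mu-1,0)$. So $\sqcup$ and $\sqcap$ act on profiles as maximum and minimum.

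Profiles are nonincreasing and right-continuous. Every such function $t:[0,1)\to[0,2]$ is the profile of exactly one degree, namely

$$\mu(u)=\min\{1,\ 2-t(u),\ t(u-)\},\qquad\text{where }t(0-)=2\text{ and }t(1)=0 .$$

This is checked separately on the two sides of the peak $\min\{u:t(u)\le1\}$. The strict subgraphs of these functions are exactly the open down-sets of $X$. These sets are closed under arbitrary unions, so unions are their joins. ∎

### 2. Proof of Lemma 2

Take as cut points $0$, $1$, the breakpoints of the profiles, and the isolated intersection points of their pieces. Then $h$ and $\kappa$ are polynomial in $n$, and every member of $\mathcal T$ is affine on each strip. Extend each affine piece to the closure of its strip.

Choose an integer $Q\ge\max(\kappa,4)$, with $\log Q\le\mathrm{poly}(n)$, that bounds all absolute slopes and such that $Q^{-1}\mathbb Z$ contains:

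- the cut points and the endpoint values of all pieces;
- the coefficients of $g^{-1}\circ f$, for all pieces $f,g$ with $g$ nonconstant.

For $k\ge1$, say that a number has *height* $k$ if it belongs to $Q^{-k}\mathbb Z$.

Let $a=(I,f,I',g)$ be a link. If $C_{<b}$ misses $I$, then $\Phi_a$ fixes it. Otherwise $\Phi_a$ adds the downward closure of

$$\{u'\in I':f(\min(b,\sup I))<g(u')\}.$$

Likewise, if $C_{>x}$ meets $I'$, then $\Psi_a$ adds to it the upward closure of

$$\{u\in I:f(u)<g(\max(x,\inf I'))\}. \tag{7}$$

Thus $\Phi_a(C_{<b})=C_{<\varphi_a(b)}$ and $\Psi_a(C_{>x})=C_{>\psi_a(x)}$, for monotone maps of $[0,1]$ with $\varphi_a(b)\ge b$ and $\psi_a(x)\le x$. Each of these maps raises height by at most one. By (1), $\varphi_w(b)>x$ if and only if $b>\psi_w(x)$.

For a cut point $c$, call $w$ *minimal for $(c,x)$* if $\varphi_w(c)>x$ and no proper subword has this property. Let $\ell_i(k)$ be the supremum of the lengths of such words, over all cut points $c$ and all $x\in[0,c_i)$ of height $k$. Put $\ell_0(k)=0$.

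Let $w=a_1\cdots a_N$ be minimal for $(c,x)$, and put $x_j=\psi_{a_{j+1}\cdots a_N}(x)$. The prefix $a_1\cdots a_j$ is minimal for $(c,x_j)$. Also $x_0<\dots<x_N=x$, since $x_{j-1}=x_j$ would allow $a_j$ to be deleted. Removing the last letter shows that a word minimal for $(c,c_i)$ has length at most $\ell_i(2)+1$. In particular,

$$\ell\le\ell_h(2)+1. \tag{8}$$

We bound $\ell_i$ by induction on $i$. Put $s=\ell_{i-1}(2)+2$. If $\varphi_v(c)>c_{i-1}$, then $v$ has a subword $v'$ of length at most $s-1$ with the same property. Since $\varphi_{v'}(c)$ has height $s$ and is at most $\varphi_v(c)$,

$$\varphi_v(c)>c_{i-1}\ \Longrightarrow\ \varphi_v(c)\ge c_{i-1}+Q^{-s}. \tag{9}$$

Now let $x\in[c_{i-1},c_i)$ have height $k$, with $w$ and $x_j$ as above. Let $j_0$ be least such that $x_{j_0}\ge c_{i-1}$, and put $b=\varphi_{a_1\cdots a_{j_0}}(c)$. Then $b>x_{j_0}\ge c_{i-1}$. If $j_0<N$, then $b\le x_{j_0+1}$, because otherwise $a_{j_0+1}$ could be deleted. By (9),

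$$c_{i-1}+Q^{-s}\le x_j\le c_i-Q^{-k}\qquad(j>j_0). \tag{10}$$

Consider a step from $x_j$ to $x_{j-1}$ with $j\ge j_0+2$, and write $a_j=(I,f,I',g)$. Both points lie in $I_i$, so $I=I_i$. If $I'\neq I_i$, then (7) shows that $x_{j-1}$ depends only on $a_j$. There are at most $\kappa$ such steps.

If $I'=I_i$, then $f(x_{j-1})=g(x_j)$. The affine function $g-f$ is nonnegative at both ends of $I_i$ and at least $1/Q$ at one of them. Therefore

$$Q(x_j-x_{j-1})\ \ge\ g(x_j)-f(x_j)\ \ge\ Q^{-1}\min(x_j-c_{i-1},\,c_i-x_j).$$

The ratio $(c_i-x_j)/(x_j-c_{i-1})$ increases as $j$ decreases. By the last inequality, each step with $I'=I_i$ multiplies it by at least $1+Q^{-2}$. By (10) it stays in $[Q^{-k},Q^s]$. Since $(1+Q^{-2})^{Q^3}>Q$, there are at most $Q^3(k+s)$ such steps. Hence

$$N-j_0\le1+\kappa+Q^3(k+s).$$

Put $k'=Q^4(k+s)$, so that $k'\ge k+N-j_0+1$. If $j_0=0$, then $N\le k'$. Otherwise $x_{j_0-1}<c_{i-1}$ has height $k'$, and so $j_0-1\le\ell_{i-1}(k')$. Targets $x<c_{i-1}$ are covered by $\ell_{i-1}(k)\le\ell_{i-1}(k')$. In all cases,

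$$\ell_i(k)\le\ell_{i-1}(k')+k',\qquad k'=Q^4\big(k+2+\ell_{i-1}(2)\big).$$

Let $A_i=Q^{5i}$ and $B_i=Q^{10i^2}$. If $\ell_{i-1}(k)\le A_{i-1}k+B_{i-1}$ for all $k$, then

$$\ell_i(k)\le A_i(k+5B_{i-1})+B_{i-1}\le A_ik+B_i .$$

So this bound holds for every $i$, and (8) gives $\ell\le3Q^{10h^2}+1=2^{\mathrm{poly}(n)}$. ∎
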